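# On the Capacity Region for Secure Index Coding with One Eavesdropper and Up to Five Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server broadcasts $n$ messages to $n$ receivers with side information. One eavesdropper, who also has side information, must learn nothing about any member of a prescribed family of message groups. For $n\le5$ we prove that the secure capacity region equals the polymatroidal outer bound. Every rational point of the region is attained by a binary vector linear code with zero error, zero leakage and no secret key. The bound was previously matched for $n\le4$ under individual security, by computation and in most cases with a key of vanishing rate. Our conclusion also holds for every $n$ under an acyclicity condition on the interfering sets. For general families the number five is optimal, since the bound is loose for a six-message problem with one protected message. When every message unknown to the eavesdropper is protected individually, the bound is loose for a seven-message problem, and the six-message case remains open.

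## I. Introduction

Index coding asks how efficiently a server can broadcast messages to receivers that already hold some of them [1]. The general problem is unsolved. Without security constraints, Arbabjolfaei et al. [2] found the capacity region of every problem with at most five messages by checking, instance by instance, that composite coding meets the polymatroidal outer bound. Ong [3] proved that linear codes are optimal for these problems when each message is one bit. Related computations for small networks appear in [4]. This paper treats the problem with an eavesdropper.

Secure index coding goes back to Dau, Skachek and Chee [5], and existence conditions were given in [6]. The closest work is that of Liu, Vellambi, Kim and Sadeghi [7], who require each message unknown to the eavesdropper to be individually secret. They derived a secure polymatroidal outer bound and a secure composite coding inner bound, and found numerically that the two agree for $n\le4$. Their scheme uses a shared key of vanishing rate in 19 of the 20 securely feasible problems with three messages, and in 790 of the 833 with four. The outer bound was later extended to arbitrary lists of prohibited messages [8], [9]. For non-secure problems, the polymatroidal bound is known to be loose in instances with nine to eleven messages [10]–[12].

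We determine the secure capacity region for one eavesdropper and at most five messages, with no key and no enumeration of instances. Section II gives the model, and Section III recalls the outer bound. Section IV introduces a linear coding scheme. Section V shows that the scheme meets the outer bound for $n\le5$, and for every $n$ under an acyclicity condition. Section VI shows that the outer bound can be loose with six messages when one message is protected, and with seven messages in the exact setting of [7]. We do not settle $n=6$ in that setting.

## II. System Model

Let $V=\{1,\dots,n\}$ and $S^c=V\setminus S$. We write $S+v$ for $S\cup\{v\}$, $S-v$ for $S\setminus\{v\}$, and $123$ for $\{1,2,3\}$. For a tuple $R$, let $R(S)=\sum_{i\in S}R_i$.

The messages $X_i\in\{0,1\}^{t_i}$, $i\in V$, are independent and uniform. The server broadcasts a function $Y\in\{0,1\}^r$ of them. Receiver $i$ knows $X_{A_i}$, where $A_i\subseteq V-i$, and wants $X_i$. Its interfering set is $B_i=(A_i+i)^c$. The eavesdropper observes $Y$ and $X_{A_e}$, and we put $U=A_e^c$. As in [7], the side information is listed as $(i|A_i)$ and $(e|A_e)$.

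The security requirement is a family $\mathcal P$ of subsets of $U$. A tuple $R$ is *securely achievable* if there is a sequence of codes with $t_i/r\to R_i$ for all $i$, with error probability tending to zero, and with
$$I(X_P;Y\mid X_{A_e})\to0,\qquad P\in\mathcal P.\tag{1}$$
These tuples form the secure capacity region $\mathcal C^{\rm s}$, which is closed. The setting of [7] is $\mathcal P=\{\{j\}:j\in U\}$, which we call *individual security*. Other choices give a prohibited list [9], block security [5], or the non-secure problem.

We use two further regions.

- $\mathcal C^{\rm lin}$ is the closure of the set of tuples $(t_i/r)$ of binary linear codes with zero error and zero leakage in (1).
- $\mathcal C^{\rm key}$ is defined like $\mathcal C^{\rm s}$, with two relaxations. The server and the receivers share a key $M$, independent of the messages, with $H(M)/r\to0$. Also, the leakage in (1) need only vanish after division by $r$.

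Clearly $\mathcal C^{\rm lin}\subseteq\mathcal C^{\rm s}\subseteq\mathcal C^{\rm key}$.

We count rates exactly, as in [8], [9], because security can force equalities between rates. The definition in [7] is written with $R_i\le t_i/r$, although its outer bound contains such equalities. Under that convention, all our comparisons between regions hold for their downward closures.

## III. Polymatroidal Outer Bound

Let $\mathcal R$ be the set of tuples $R$ for which some nondecreasing submodular function $g:2^V\to\mathbb R$ satisfies
$$g(\emptyset)=0,\qquad g(V)\le1,\tag{2}$$
$$g(B_i+i)-g(B_i)=g(i)=R_i,\qquad i\in V,\tag{3}$$
$$g(U\setminus P)=g(U),\qquad P\in\mathcal P.\tag{4}$$

**Proposition 1 (Secure Outer Bound).** $\mathcal C^{\rm key}\subseteq\mathcal R$.

For individual security, $\mathcal R$ is the region of [7, Theorem 1]. Appendix A gives the routine extension of that proof to keys and to general $\mathcal P$.

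The region $\mathcal R$ is a rational polytope. Its rational points are therefore dense, and each of them admits a rational $g$. For such a pair define
$$\nu(S)=R(S)-g(S).\tag{5}$$
This is the saving, relative to uncoded transmission, on the messages in $S$.

We call a set function a *gain function* if it is rational, supermodular, and zero on all sets with at most one element. For a gain function $\nu$, the increment
$$\nu_v(S)=\nu(S)-\nu(S-v)$$
is nonnegative and nondecreasing in $S$, and it vanishes when $v\notin S$. The function (5) is a gain function. By (3) and (4),
$$\nu_i(B_i+i)=0,\qquad \nu(U)-\nu(U\setminus P)=R(P).\tag{6}$$

## IV. Secure Linear Inner Bound

We specify a linear index code by its kernel, following the duality between index codes and locally repairable codes [13]. For a subspace $D$ of a direct sum of blocks indexed by $V$, let $D[S]$ consist of the vectors of $D$ that vanish outside $S$.

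For nonempty sets $K,K_1,K_2,K_3\subseteq V$, which may overlap, define
$$u_K(S)=\mathbf 1\{K\subseteq S\},\qquad \tau_{K_1,K_2,K_3}=\max\{u_{K_1}+u_{K_2}+u_{K_3}-1,\,0\}.$$
Over any field, each of these functions has the form $S\mapsto\dim D[S]$.

- For $u_K$, repeat one symbol in every block of $K$.
- For $\tau_{K_1,K_2,K_3}$, take symbols with $\xi_1+\xi_2+\xi_3=0$, and let block $i$ list those $\xi_k$ with $i\in K_k$.

Let $\mathcal L$ be the set of nonnegative rational combinations of these functions. The scheme has parameters $\mu\in\mathcal L$ and rational numbers $0\le\alpha_i\le R_i$, with $R$ rational. Let $N$ be a common denominator of all rates and coefficients.

**Codebook generation:** (1) Take a direct sum $D_0$ of the elementary codes above, with $\dim D_0[S]=N\mu(S)$ for all $S$. (2) Over a large field $\mathbb F=\mathbb F_{2^m}$, map block $i$ to $N\alpha_i$ symbols by a generic linear map, and pad it with zeros to $NR_i$ symbols. Let $D$ be the image of $D_0$.

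**Encoding:** With $X_i\in\mathbb F^{NR_i}$, the server sends the syndrome of $X_V$ with respect to $D$.

**Decoding:** Receiver $i$ finds any message tuple consistent with the syndrome and with $X_{A_i}$, and outputs its $i$th block.

**Theorem 1 (Secure Linear Inner Bound).** *For parameters as above, let*
$$\kappa(S)=\max_{T\supseteq S}\{\mu(T)-\alpha(T\setminus S)\}.\tag{7}$$
*Suppose that*
$$\kappa(\emptyset)=0,\qquad R(V)-\kappa(V)\le1,\tag{8}$$
$$\kappa(B_i+i)=\kappa(B_i),\qquad i\in V,\tag{9}$$
$$\kappa(U)-\kappa(U\setminus P)\ge R(P),\qquad P\in\mathcal P.\tag{10}$$
*Then $R$ is the rate tuple of a binary linear code with zero error, zero leakage and no key.*

The proof, in Appendix B, uses Rado's theorem. Formula (7) is the dual form of the classical convolution of a polymatroid with a modular function [14].

**Example 1.** Consider $(i\,|\,i-1,i+1)$ with indices modulo 5, and $(e|-)$, under individual security. Take $\mu=\frac15\sum_iu_{\{i,i+1\}}$ and $\alpha_i=R_i=\frac25$. Then $\kappa=\mu$, so $\kappa(V)=1$, $\kappa(B_i+i)=\kappa(B_i)=\frac15$ and $\kappa(V-i)=\frac35$. Conditions (8)–(10) hold. ∎

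To reach a point of $\mathcal R$, we need not realize its whole gain function by a code. Say that $\nu$ can be *fitted* on a family $\mathcal F$ of sets if some $\mu\in\mathcal L$ satisfies $\mu\le\nu$ everywhere and $\mu=\nu$ on $\mathcal F$.

**Proposition 2.** *Let $R$ and $g$ be rational and satisfy the conditions defining $\mathcal R$, and let $\nu$ be given by (5). Choose sets $C_i\subseteq B_i$ and $C_e\subseteq U$ with $\nu(C_i)=\nu(B_i)$ and $\nu(C_e)=\nu(U)$. Suppose $\nu$ can be fitted on those of $C_1,\dots,C_n,C_e$ that have at most $n-2$ elements. Then $R$ satisfies the conditions of Theorem 1 for suitable $\mu$ and $\alpha$.*

The proof is in Appendix C. The eavesdropper contributes only one set to be fitted, however large $\mathcal P$ is.

## V. Equivalence between the Inner and Outer Bounds

The following is our main result.

**Theorem 2 (Five Messages).** *Let $n\le5$, and let $A_1,\dots,A_n$, $A_e$ and $\mathcal P$ be arbitrary. Every rational point of $\mathcal R$ is the rate tuple of a binary linear code with zero error, zero leakage and no key. Consequently,*
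$$\mathcal C^{\rm lin}=\mathcal C^{\rm s}=\mathcal C^{\rm key}=\mathcal R.$$

A family of subsets of $V$ is *β-acyclic* if the elements of $V$ can be deleted one at a time so that, at each step, the current sets containing the deleted element form a chain under inclusion. For example, any family of intervals of $\{1,\dots,n\}$ is β-acyclic: delete the elements in increasing order.

**Theorem 3.** *The conclusions of Theorem 2 hold for every $n$ and every $\mathcal P$ if $\{B_1,\dots,B_n,U\}$ is β-acyclic.*

Both theorems are proved in Appendix D. The argument has three steps.

- Under either of two local conditions, one message can be removed from the fitting problem. Repeating this step proves Theorem 3.
- On four messages, a gain function satisfying the decoding constraints can be fitted on the interfering sets together with any two further sets.
- On five messages, the decoding constraints force one of the two local conditions to hold at some message.

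Three observations follow.

1. For $n\le5$, a key of vanishing rate never enlarges the capacity region. In particular, the regions computed in [7] are achievable without the key used there. Weak and perfect secrecy also give the same region.
2. The case $\mathcal P=\emptyset$ gives a proof by hand of the five-message capacity region of [2].
3. A related acyclicity condition, placed on the sets $B_i+i$, characterizes when orthogonal access achieves the non-secure all-unicast region [15]. Theorem 3 instead concerns the sets $B_i$ and $U$.

## VI. Non-Shannon Outer Bounds

Consider the following two problems.

**Example 2.** Let $n=6$ and $\mathcal P=\{\{5\}\}$, with
$$(1|3,5),\ (2|4,5),\ (3|2,6),\ (4|1,6),\ (5|3,4),\ (6|3,4),\ (e|1,2).$$

**Example 3.** Let $n=7$, under individual security, with
$$(1|2,4,5),\ (2|4,5,6,7),\ (3|4,5,6,7),\ (4|1,2,3,6),$$
$$(5|3,4),\ (6|1,2,7),\ (7|3,6),\ (e|1,2,3).$$

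**Theorem 4.** *In Example 2, every $R\in\mathcal C^{\rm key}$ satisfies*
$$5R_1+4R_2+2R_3+3R_4+3R_5\le5,\tag{11}$$
*whereas $\frac16(2,2,2,2,1,1)\in\mathcal R$ makes the left side $31/6$. In Example 3, every $R\in\mathcal C^{\rm key}$ satisfies*
$$5R_1+2R_2+2R_3+3R_4+2R_5+2R_6+3R_7\le5,\tag{12}$$
*whereas $\frac14(1,1,2,1,1,1,1)\in\mathcal R$ makes the left side $21/4$. Both gaps persist for every larger $n$ after suitable messages are added.*

The proof is in Appendix E. It combines the Vámos matroid with the Zhang–Yeung inequality [16], an idea used for network coding in [17].

**Corollary 1.** *The equality $\mathcal C^{\rm s}=\mathcal R$ holds for all $n$-message problems with one eavesdropper and all families $\mathcal P$ if and only if $n\le5$. Under individual security, it holds for all problems when $n\le5$ and fails for some problem for each $n\ge7$.*

## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," *Proc. IEEE INFOCOM*, 1998.

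[2] F. Arbabjolfaei, B. Bandemer, Y.-H. Kim, E. Şaşoğlu, and L. Wang, "On the capacity region for index coding," *Proc. IEEE ISIT*, 2013.

[3] L. Ong, "Linear codes are optimal for index-coding instances with five or fewer receivers," *Proc. IEEE ISIT*, 2014.

[4] C. Li, S. Weber, and J. M. Walsh, "On multi-source networks: Enumeration, rate region computation, and hierarchy," arXiv:1704.01891.

[5] S. H. Dau, V. Skachek, and Y. M. Chee, "On the security of index coding with side information," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[6] L. Ong, B. N. Vellambi, P. L. Yeoh, J. Kliewer, and J. Yuan, "Secure index coding: Existence and construction," *Proc. IEEE ISIT*, 2016.

[7] Yuxin Liu, B. N. Vellambi, Y.-H. Kim, and P. Sadeghi, "On the capacity region for secure index coding," *Proc. IEEE ITW*, 2018; arXiv:1809.03615.

[8] Yucheng Liu, P. Sadeghi, N. Aboutorab, and A. Sharififar, "Secure index coding with security constraints on receivers," arXiv:2001.07296.

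[9] Yucheng Liu, L. Ong, P. Sadeghi, N. Aboutorab, and A. Sharififar, "On converse results for secure index coding," arXiv:2105.07211.

[10] H. Sun and S. A. Jafar, "Index coding capacity: How far can one go with only Shannon inequalities?" arXiv:1303.7000.

[11] R. Baber, D. Christofides, A. N. Dang, S. Riis, and E. Vaughan, "Graph guessing games and non-Shannon information inequalities," arXiv:1410.8349.

[12] Yucheng Liu and P. Sadeghi, "Generalized alignment chain: Improved converse results for index coding," *Proc. IEEE ISIT*, 2019.

[13] K. Shanmugam and A. G. Dimakis, "Bounding multiple unicasts through index coding and locally repairable codes," *Proc. IEEE ISIT*, 2014.

[14] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[15] X. Yi, H. Sun, S. A. Jafar, and D. Gesbert, "TDMA is optimal for all-unicast DoF region of TIM if and only if topology is chordal bipartite," arXiv:1501.07870.

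[16] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

[17] R. Dougherty, C. Freiling, and K. Zeger, "Networks, matroids, and non-Shannon information inequalities," *IEEE Trans. Inf. Theory*, vol. 53, no. 6, 2007.

[18] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, 2011.

[19] D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin, "Inequalities for Shannon entropy and Kolmogorov complexity," *J. Comput. Syst. Sci.*, vol. 60, 2000.

## Appendix A: Proof of Proposition 1

Take a sequence of codes for $R\in\mathcal C^{\rm key}$. After passing to a subsequence, the limits
$$f(S)=\lim\tfrac1rH(X_S\mid Y,M),\qquad g(S)=\lim\tfrac1rH(Y\mid X_{S^c},M)$$
exist for all $S$. The function $f$ is nondecreasing and submodular, with $f(\emptyset)=0$. The function $g$ is nondecreasing and satisfies (2).

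Since $H(Y\mid X_{S^c},M)=t(S)-H(X_S\mid X_{S^c},Y,M)$, we have
$$g(S)=R(S)-f(V)+f(S^c).\tag{13}$$
Hence $g$ is submodular. Moreover,
$$f(i)\le R_i,\qquad f(V)\ge R(V)-1,\qquad f(A_i+i)=f(A_i),\tag{14}$$
$$f(A_e\cup P)=f(A_e)+R(P),\qquad P\in\mathcal P.\tag{15}$$
The relations in (14) follow, in order, from the message lengths, from $g(V)\le1$, and from Fano's inequality. Equation (15) follows from
$$0\le t(P)-H(X_P\mid X_{A_e},Y,M)\le I(X_P;Y\mid X_{A_e})+H(M).$$
By (14) and submodularity, $f(V-i)=f(V)$. Substitution in (13) now gives (3) and (4). ∎

## Appendix B: Proof of Theorem 1

We use the defect form of Rado's theorem [18, Section 11.2]. For subspaces $W_1,\dots,W_k$ of a finite-dimensional vector space, the largest rank of a system of vectors $w_j\in W_j$, $1\le j\le k$, equals
$$\min_{I\subseteq\{1,\dots,k\}}\Big\{\dim\sum_{j\in I}W_j+k-|I|\Big\}.$$

First construct $D_0$ over $\mathbb F_2$. Let $W_i$ be the space of linear functionals on $D_0$ that depend only on block $i$. The common kernel of the $W_i$ with $i\notin T$ is $D_0[T]$, so
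$$\dim\sum_{i\notin T}W_i=N\big(\mu(V)-\mu(T)\big).$$

The map applied to block $i$ consists of $N\alpha_i$ functionals from $W_i$. Fix $S$, and apply Rado's theorem to $N\alpha_i$ copies of $W_i$ for each $i\notin S$. In the minimum, we may include either all copies of $W_i$ or none. Thus the largest possible dimension of the projection of $D$ onto the blocks in $S^c$ is
$$N\min_{T\supseteq S}\{\mu(V)-\mu(T)+\alpha(T\setminus S)\}=N\big(\mu(V)-\kappa(S)\big).\tag{16}$$
This maximum is the same over every extension of $\mathbb F_2$.

For each $S$, some minor of order (16) is therefore a nonzero polynomial in the entries of the maps. Over a sufficiently large field $\mathbb F_{2^m}$, the product of these polynomials is nonzero at some point. Fix the maps at that point, so that (16) is attained for all $S$ at once.

Taking $S=\emptyset$ and using $\kappa(\emptyset)=0$ gives $\dim D=N\mu(V)$. The kernel of the projection onto $S^c$ is $D[S]$, so
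$$\dim D[S]=N\kappa(S),\qquad S\subseteq V.\tag{17}$$

*Rate.* The syndrome has $N(R(V)-\kappa(V))\le N$ symbols. Pad it to $N$ symbols. Then $r=Nm$ and $t_i=NmR_i$, and the encoder is linear over $\mathbb F_2$.

*Decoding.* Two message tuples with the same syndrome and the same blocks in $A_i$ differ by an element of $D[B_i+i]$. By (9) and (17), this space equals $D[B_i]$. The two tuples therefore agree in block $i$.

*Security.* In units of $m$ bits, $H(Y\mid X_{S^c})=N(R(S)-\kappa(S))$. Hence
$$I(X_P;Y\mid X_{A_e})=N\big(R(P)-\kappa(U)+\kappa(U\setminus P)\big).$$
This is at most zero by (10), so it equals zero. ∎

## Appendix C: Proof of Proposition 2

Let $\mu$ be a fit. After adding $(\nu(V)-\mu(V))u_V$, we may assume $\mu(V)=\nu(V)$. Set $\alpha_i=\nu_i(V)$. Then $\alpha_i\ge0$, and $\alpha_i\le R_i$ because $g$ is nondecreasing.

For $T\supseteq S$, supermodularity gives $\nu(T)-\nu(S)\le\alpha(T\setminus S)$. By (7), it follows that
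$$\mu\le\kappa\le\nu.$$
Taking $T=V$ in (7) gives $\kappa(V-i)\ge\nu(V)-\alpha_i=\nu(V-i)$. So $\kappa=\nu$ on all sets with at least $n-1$ elements, and hence on all of $C_1,\dots,C_n,C_e$.

The function $\kappa$ is nondecreasing. Indeed, when $S$ grows to $S'$, we may replace $T$ by $T\cup S'$ in (7), and $\mu$ is nondecreasing. Together with (6), this gives
$$\nu(C_i)=\kappa(C_i)\le\kappa(B_i)\le\kappa(B_i+i)\le\nu(B_i+i)=\nu(C_i),$$
which proves (9). In the same way $\kappa(U)=\nu(U)$, so
$$\kappa(U)-\kappa(U\setminus P)\ge\nu(U)-\nu(U\setminus P)=R(P).$$
Finally, $\kappa(\emptyset)=0$ and $R(V)-\kappa(V)=g(V)\le1$. ∎

## Appendix D: Proofs of Theorems 2 and 3

Throughout, $\nu$ is a gain function on $V$. Call $v\in V$ *removable* for a family $\mathcal F$ if one of the following holds:

- **(a)** the members of $\mathcal F$ containing $v$ form a chain, possibly empty;
- **(b)** these members are exactly two pairs $vx$ and $vy$, and $\nu(xy)=0$.

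**Lemma 1.** *Let $v$ be removable. If the restriction of $\nu$ to $V-v$ can be fitted on $\{F-v:F\in\mathcal F\}$, then $\nu$ can be fitted on $\mathcal F$.*

*Proof.* It suffices to find $\lambda\in\mathcal L$ with $\lambda\le\nu_v$ everywhere and $\lambda=\nu_v$ on $\mathcal F$. If $\mu'$ fits the restriction, then $\mu(S)=\mu'(S-v)+\lambda(S)$ fits $\nu$.

In case (a), let the chain be $F_1\subset\dots\subset F_k$, put $F_0=\emptyset$, and set
$$\lambda=\sum_{j=1}^k\big(\nu_v(F_j)-\nu_v(F_{j-1})\big)u_{F_j}.$$
The coefficients are nonnegative. If $j$ is the largest index with $F_j\subseteq S$, then $\lambda(S)=\nu_v(F_j)\le\nu_v(S)$. Equality holds on the chain and on every set not containing $v$.

In case (b), set $\lambda=\nu(vx)u_{vx}+\nu(vy)u_{vy}$. Then $\lambda=\nu_v$ on $\mathcal F$. If $S$ contains at most one of the two pairs, $\lambda(S)\le\nu_v(S)$ by monotonicity of $\nu_v$. If $S$ contains both, supermodularity gives
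$$\nu_v(S)\ge\nu(vxy)-\nu(xy)=\nu(vxy)\ge\nu(vx)+\nu(vy).\qquad∎$$

**Proof of Theorem 3.** Take a rational point of $\mathcal R$ and its gain function. Apply case (a) of Lemma 1 along the deletion order, until no element remains. This fits $\nu$ on $\{B_1,\dots,B_n,U\}$. Proposition 2, with $C_i=B_i$ and $C_e=U$, and Theorem 1 then give the code. Density of the rational points and Proposition 1 give equality of the regions. ∎

The first part of the next lemma is a form of the known description of polymatroids on three elements [19].

**Lemma 2.** *If $|V|\le3$, then $\nu\in\mathcal L$. The same holds if $V=1234$ and $\nu_1(134)=0$.*

*Proof.* For $|V|\le2$, $\nu$ is zero or a multiple of $u_V$. For three elements, labelled $2,3,4$, put
$$s=\nu(234)-\nu(23)-\nu(24)-\nu(34).$$
With $K$ ranging over the three pairs,
$$\nu=\begin{cases}\sum_K\nu(K)u_K+s\,u_{234},&s\ge0,\\[2pt] \sum_K(\nu(K)+s)u_K-s\,\tau_{2,3,4},&s<0.\end{cases}\tag{18}$$
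Supermodularity gives $\nu(K)+s\ge0$, so $\nu\in\mathcal L$. In both cases, the coefficients of $u_{34}$ and $u_{234}$ add up to
$$\sigma=\nu(234)-\nu(23)-\nu(24).$$

Now let $V=1234$ and $\nu_1(134)=0$. Write $\nu(S)=\nu(S-1)+\nu_1(S)$, and expand the first term by (18). The second term vanishes unless $12\subseteq S$. Put
$$d_0=\nu_1(12),\quad d_3=\nu_1(123),\quad d_4=\nu_1(124),\quad d=\nu_1(1234),$$
and $z=d_3+d_4-d_0-d$. Then
$$\nu_1=d_0u_{12}+(d_3-d_0)u_{123}+(d_4-d_0)u_{124}-z\,u_{1234}.$$
If $z\le0$, all coefficients are nonnegative and we are done.

If $z>0$, put $\omega=u_{123}+u_{124}-u_{1234}$ and rewrite the identity as
$$\nu_1=d_0u_{12}+(d-d_4)u_{123}+(d-d_3)u_{124}+z\,\omega.$$
The first three terms lie in $\mathcal L$. The supermodular inequality $\nu(123)+\nu(124)\le\nu(1234)+\nu(12)$ says exactly that $z\le\sigma$. We can therefore write $z=z_1+z_2$, where $z_1,z_2\ge0$ are at most the coefficients of $u_{34}$ and $u_{234}$ in (18), respectively. The identities
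$$\omega+u_{34}=\tau_{12,3,4},\qquad \omega+u_{234}=\tau_{12,23,24}$$
then absorb $z_1\omega$ and $z_2\omega$. Hence $\nu\in\mathcal L$. ∎

**Lemma 3.** *Let $|V|\le4$, and for each $i\in V$ let $C_i\subseteq V-i$ satisfy $\nu_i(C_i+i)=0$. Then $\nu$ can be fitted on the sets $C_i$ together with any two further sets $F,F'\subseteq V$.*

*Proof.* If $|V|\le3$, or if some $C_i$ has at least two elements, Lemma 2 applies after relabelling and we take $\mu=\nu$.

Otherwise $|V|=4$ and every $C_i$ has at most one element. Any $\mu\in\mathcal L$ with $\mu\le\nu$ agrees with $\nu$ on such sets, so it suffices to fit $\{F,F'\}$. Choose $v$ in the symmetric difference of $F$ and $F'$, or arbitrarily if $F=F'$. Then $v$ satisfies (a). Lemma 1 and the three-element case of Lemma 2 finish the proof. ∎

Call a set $C$ *reduced* if $\nu_v(C)>0$ for every $v\in C$. No singleton is reduced.

**Lemma 4.** *Let $|V|=5$. Let $C_1,\dots,C_5,C_e$ be reduced sets, with $i\notin C_i$ and $\nu_i(C_i+i)=0$ for $i\in V$. Let $\mathcal F$ consist of those of these sets that have two or three elements. Then some element of $V$ is removable for $\mathcal F$.*

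*Proof.* If $C_i\in\mathcal F$, say that $i$ *owns* $C_i$. Every member of $\mathcal F$, except possibly $C_e$, has an owner. Distinct members have distinct owners. If $i$ owns $C$, then $\nu_i$ vanishes on all subsets of $C+i$. This has two consequences:

- **(O1)** no $F\in\mathcal F$ satisfies $i\in F\subseteq C+i$;
- **(O2)** $\nu(ix)=0$ for every $x\in C$.

Assume that no element satisfies (a). We find one that satisfies (b).

*Step 1: no triple is owned.* First, two distinct owned triples cannot share two elements. If they did, their union would have four elements, so it would contain one of their two owners. That owner would belong to the other triple, contradicting (O1).

Suppose that $i$ owns a triple $C$, and let $j$ be the element outside $C+i$. By (O1), every member containing $i$ also contains $j$. These members do not form a chain, so they include two distinct triples. By the previous paragraph, one of these is $C_e$, and the other is an owned triple $C'$.

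In particular, every owner of a triple lies in $C_e$. Apply this to an owner $l$ of $C'$. Since $l\notin C'$, we have $l\ne i,j$. Thus $C_e=\{i,j,l\}\subseteq C'+l$, contradicting (O1).

Now let $G$ be the graph on $V$ whose edges are the pairs in $\mathcal F$. By (O1), an owner of an edge is adjacent to neither of its ends.

*Step 2: $\mathcal F$ contains no triple.* Since (a) fails everywhere, every vertex has degree at least two. So $G$ has at least five edges, and at least four of them are owned. Their owners have degree exactly two.

By parity, the fifth vertex has degree two or four. If it had degree four, none of its four edges could have an owner, which is impossible. Hence $G$ is a five-cycle.

Take an owner $i$ and an end $x$ of its edge. They are nonadjacent, so they have a common neighbour $v$. By (O2), $v$ satisfies (b).

*Step 3: $\mathcal F$ contains a triple.* By Step 1, the only triple is $C_e$, say $C_e=123$. Every edge of $G$ is then owned, and vertices 4 and 5 have degree at least two.

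Suppose $45$ is not an edge. Then 4 and 5 each have at least two neighbours in $123$, so they have a common neighbour, say 1. The owners of $14$ and $15$ are distinct and not adjacent to 1, so they are 2 and 3. By symmetry, let 3 own $14$ and let 2 own $15$. Then 5 is not adjacent to 2, so its neighbours are exactly 1 and 3. By (O2), $\nu(13)=0$. Thus 5 satisfies (b).

Suppose $45$ is an edge, and say 1 owns it. The members containing 1 are then among $12$, $13$ and $123$. They do not form a chain, so $12$ and $13$ are both edges. Their owners are not adjacent to 1, so they are 4 and 5. By symmetry, let 4 own $13$ and let 5 own $12$. Then the neighbours of 5 are exactly 3 and 4. By (O2), $\nu(34)=0$. Again 5 satisfies (b). ∎

**Proof of Theorem 2.** Take a rational point of $\mathcal R$ and its gain function $\nu$. If $n\le4$, then (6) and Lemma 3 fit $\nu$ on $\{B_1,\dots,B_n,U\}$.

If $n=5$, choose inclusion-minimal sets $C_i\subseteq B_i$ and $C_e\subseteq U$ with $\nu(C_i)=\nu(B_i)$ and $\nu(C_e)=\nu(U)$. By minimality, these sets are reduced. By (6) and monotonicity of $\nu_i$, we have $\nu_i(C_i+i)=0$.

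Lemma 4 gives a removable element $v$ for the family $\mathcal F$ defined there. On $V-v$, the sets $C_i-v$ with $i\ne v$ satisfy the hypothesis of Lemma 3. Take $C_v$ and $C_e-v$ as the two further sets. Lemmas 3 and 1 then fit $\nu$ on $\mathcal F$, which contains every nonempty chosen set with at most $n-2$ elements.

In both cases, Proposition 2 and Theorem 1 give the code. Density of the rational points yields $\mathcal R\subseteq\mathcal C^{\rm lin}$, and Proposition 1 completes the proof. ∎

## Appendix E: Proof of Theorem 4

### A. The two points lie in $\mathcal R$

Take disjoint pairs $a,b,c,d$ and two further points $p,q$. Call the following five sets *planes*:
$$a\cup b,\quad (a\cup c)+p,\quad (b\cup d)+p,\quad (a\cup d)+q,\quad (b\cup c)+q.$$
Let $\rho(Z)=\min\{|Z|,3\}$ if $Z$ lies in a plane, and $\rho(Z)=\min\{|Z|,4\}$ otherwise. Any two planes share at most two points, so $\rho$ is the rank function of a paving matroid [18, Section 2.1]. Deleting $p$ and $q$ leaves the Vámos matroid.

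Assign points to messages as follows.

- In Example 2, messages $1,\dots,6$ receive $a,b,c,d,\{p\},\{q\}$, respectively.
- In Example 3, message 3 receives $b$. Messages 1 and 2 receive one point of $a$ each, messages 4 and 5 one point of $c$ each, and messages 6 and 7 one point of $d$ each.

For $S\subseteq V$, let $w(S)$ and $\rho(S)$ be the number and the rank of the points assigned to $S$.

For each receiver $i$, either $A_i$ has rank four, or it consists of three points of a plane that also contains the points of message $i$. The second case applies to receivers 1–4 in Example 2 and to receivers 1, 5, 6, 7 in Example 3. Hence $\rho(A_i+i)=\rho(A_i)$, and so $\rho(V-i)=4$.

In both examples, $A_e$ corresponds to the plane $a\cup b$, and each protected message $j$ is a single point outside it. Hence $\rho(A_e+j)=\rho(A_e)+w(j)$.

Define
$$g(S)=\frac{w(S)-4+\rho(S^c)}{w(V)-4}.$$
The numerator is the rank in the dual of the matroid on the assigned points, so $g$ is nondecreasing and submodular. The facts above give (2)–(4) with $R_i=w(i)/(w(V)-4)$. These are the two stated points.

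### B. The Zhang–Yeung inequality

Let $R\in\mathcal C^{\rm key}$, and take $f$ from Appendix A. Write $\theta=f(V)$ and $f(S|T)=f(S\cup T)-f(T)$. By (14) and submodularity, adding $i$ to a set that contains $A_i$ does not change $f$. We call this *decoding*.

The Zhang–Yeung inequality [16] states that any four finite random variables satisfy
$$2I(A;B)\le I(C;D)+I(C;A,B)+3I(A;B|C)+I(A;B|D).$$
Apply it conditionally on each value of $(Y,M)$, average, and pass to the limit. For any sets $a,b,c,d\subseteq V$, with unions written by juxtaposition, this gives
$$\begin{aligned}&3f(ab)+3f(ac)+3f(bc)+f(ad)+f(bd)\\&\qquad\ge2f(a)+2f(b)+f(c)+f(cd)+4f(abc)+f(abd).\end{aligned}\tag{19}$$

### C. Proof of (11)

Repeated decoding gives $f(34)=f(126)=f(156)=\theta$. By (15), $f(125)=f(12)+R_5$. With $(a,b,c,d)=(1,2,3,4)$, inequality (19) becomes
$$\begin{aligned}3f(12)+2f(13)+f(24)\ge{}&2f(1)+2f(2)+f(3)+\theta\\&+3f(1|23)+f(2|13)+f(2|14).\end{aligned}$$
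Decoding and submodularity give
$$\begin{aligned}
f(13)&\le f(35)\le f(3)+R_5,\\
f(24)&\le f(45)\le f(4)+R_5,\\
f(1|23)&\ge f(1|236)=\theta-f(26)\ge\theta-f(2)-R_6,\\
f(2|14)&\ge f(2|146)=\theta-f(16)\ge\theta-f(1)-R_6,\\
f(2|13)&\ge f(2|135)\ge f(125)-f(35)\ge f(12)-f(3).
\end{aligned}$$
Substituting these bounds yields
$$5\theta+f(1)\le2f(12)+f(2)+2f(3)+f(4)+3R_5+4R_6.$$
Now use $f(12)\le\theta-R_5$, $f(1)\ge\theta-R_5-R_6$ and $f(i)\le R_i$ to obtain
$$4\theta\le R_2+2R_3+R_4+2R_5+5R_6.$$
Adding $\theta=f(34)\le R_3+R_4$ and using $\theta\ge R(V)-1$ gives (11).

### D. Proof of (12)

Repeated decoding gives $f(4567)=f(1236)=\theta$. Put $s=f(1267)+f(367)$. With $(a,b,c,d)=(12,3,45,67)$, inequality (19) becomes
$$\begin{aligned}3f(1245)+3f(345)\ge2\theta&+\big[2f(12)+2f(3)+f(45)-s\big]\\&+\big[4f(12345)-3f(123)\big].\end{aligned}\tag{20}$$

Decoding at receivers 6 and 7 gives $s\le f(12)+f(3)+R_6+R_7$. Submodularity gives $s\ge\theta+f(67)\ge2\theta-f(45)$. So the first bracket is at least
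$$s+f(45)-2R_6-2R_7\ge2\theta-2R_6-2R_7.$$

By (15), $f(12345)\ge f(123)+R_4$. Also $f(123)\ge\theta-R_6$. So the second bracket is at least $\theta-R_6+4R_4$.

Decoding at receivers 1 and 5 gives $f(1245)\le R_2+R_4+R_5$ and $f(345)\le R_3+R_4$. Substitution in (20) yields
$$5\theta\le3R_2+3R_3+2R_4+3R_5+3R_6+2R_7.$$
With $\theta\ge R(V)-1$, this gives (12).

### E. Larger $n$

Add a set $Q$ of new messages that are known to the eavesdropper and to all the original receivers. Give the new receivers arbitrary side information. The set $U$ and the family $\mathcal P$ do not change, so individual security is preserved in Example 3.

Assigning no matroid points to the new messages shows that the stated tuples, padded with zeros, still lie in $\mathcal R$. On the original messages, the function $f(\,\cdot\,|Q)$ is nondecreasing and submodular, and it satisfies (14), (15) and (19) for the original problem. Hence (11) and (12) remain valid. ∎
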